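\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Vt}{\widetilde{V}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\AdaMB}{\textsc{AdaMB}\xspace}
\newcommand{\AdaQL}{\textsc{AdaQL}\xspace}
\newcommand{\AdaQLp}{\textsc{AdaQL}$^{+}$\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{informaltheorem}{Informal Theorem}

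\begin{document}
\title{A Short Regret Analysis of Adaptive Discretization\\ in Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive discretization lets a reinforcement learning algorithm spend its samples near the optimal actions. Sinclair, Banerjee and Yu state regret bounds in terms of the zooming dimension for two such algorithms, the model-based \AdaMB and the model-free \AdaQL. We derive these bounds from one telescoping inequality. The proof uses no clipping, no coupling and no theorem on empirical Wasserstein distances, and it works with a smaller near-optimal set.

The model-free statement needs a correction. We show that it is false as printed, already for horizon two. It holds, with the same rate and under the same assumptions, once the rule that copies estimates from a ball to its children is replaced.
\end{abstract}

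\section{Introduction}

Many sequential decision problems have continuous states and actions but leave the controller little memory or time. A natural response is to run a tabular algorithm on a partition of the space and to refine the partition where the data accumulate. One then hopes that the regret depends only on the size of the set of nearly optimal state-action pairs, which is measured by the \emph{zooming dimension}.

For bandits this follows by showing that a poor region is rarely played. In reinforcement learning (RL) a poor region may be played for a long time, because the states it leads to are overvalued. Sinclair, Banerjee and Yu~\cite{SBY} handle this by \emph{clipping} each bonus at a fraction of the suboptimality gap and passing the remainder to later steps. This paper gives a more direct route to their main result, \cite[Theorem 4.1]{SBY}.

\subsection{Our Contributions}

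\begin{informaltheorem}
Over $K$ episodes of length $H$, with zooming dimensions $z_h$, state dimension $d_\S$ and Lipschitz parameter $L$,
\[
\Regret(K)\lesssim
\begin{cases}
H^{3/2}\sqrt K+L\sum_{h}K^{\frac{z_h+d_\S-1}{z_h+d_\S}} & \text{\AdaMB, } d_\S>2,\\
H^{3/2}\sqrt K+L\sum_{h}K^{\frac{z_h+1}{z_h+2}} & \text{\AdaMB, } d_\S\le 2,\\
LH^{3/2}\sum_{h}K^{\frac{z_h+1}{z_h+2}} & \text{\AdaQLp.}
\end{cases}
\]
\end{informaltheorem}

These are the three bounds of~\cite{SBY}, with one difference: \textbf{the third is proved for an amended algorithm}, \AdaQLp. No proof for the printed \AdaQL is possible, because the exponent of $K$ is wrong for it (Theorem~\ref{thm:lower}). The amendment keeps the partition, the splitting rule, the bonuses and the learning rate. The counterexample is not used in the upper bounds.

The proof is simpler in two main respects.

\medskip\noindent\textbf{No Clipping}: We track the overestimate $\Vb-V^\star$ instead of $\Vb-V^{\pi}$. The gap of the action played then appears on the \emph{left} of the Bellman recursion, and half of it pays for the bonuses of all poor regions. This replaces the clipping lemmas and the two algorithm-specific regret decompositions of~\cite[Appendices E and F]{SBY}. It also removes the factor $H+1$ from the definition of the near-optimal set.

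\medskip\noindent\textbf{No Coupling}: The transition estimate of \AdaMB is analyzed in~\cite{SBY} by coupling the data to an independent ghost sample and then invoking two Wasserstein convergence theorems, according to the value of $d_\S$. We apply one vector-valued Azuma inequality to the data themselves, for every $d_\S$.

\medskip
The only results we quote are the scalar and vector Azuma inequalities and the elementary properties of the learning rate of~\cite{Jin}.

\subsection{Related Work}

\noindent\textbf{Adaptive Discretization}: The two algorithms originate in~\cite{SBY19,SWJBY}. Cao and Krishnamurthy~\cite{CK} gave the first zooming bound for RL, using clipping. Their revised paper points out that when children inherit a parent's estimate, a sample is counted many times in the analysis of~\cite{Jin}. They avoid this with a buffering phase, at the cost of further factors of $H$ and of the doubling constant. That diagnosis is theirs. Our counterexample shows that the bound itself fails, and our amendment incurs neither factor. A zooming bound for a randomized algorithm appears in~\cite{Tiapkin}.

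\medskip\noindent\textbf{Gap-Dependent Bounds}: Clipping is due to Simchowitz and Jamieson~\cite{SJ}. Writing the regret as a sum of gaps is standard; see~\cite{YYD}. Paying for bonuses with a fraction of that sum is a form of the self-bounding argument of online learning~\cite{ZS,JL}. For tabular $Q$-learning, Zhang, Zheng and Xue~\cite{ZZX} absorb bonuses into gaps one pair at a time and then run a weighted recursion over the steps.

\medskip\noindent\textbf{Tree-Based Methods}: Updating every ancestor of the selected cell, and cutting the tree at its first suboptimal cells in the analysis, are ideas from the bandit algorithm HOO~\cite{HOO}. Fresh counters and an index minimized over larger balls appear in~\cite{Slivkins,Touati}. Our expansion of Lipschitz functions over nested partitions is the classical one behind empirical Wasserstein rates~\cite{Dudley,WB}.

\subsection{Outline of Paper}

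Sections~\ref{sec:prelim} and~\ref{sec:alg} give the model and the algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:sketch} summarizes the argument. The complete proof of the regret bound is in Appendices~\ref{app:partition}--\ref{app:regret}, and the counterexample is in Appendix~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDP and Regret}

An episodic Markov decision process (MDP) has states $\S$, actions $\A$, horizon $H$, transition kernels $T_h(\cdot\mid x,a)$, and rewards in $[0,1]$ with means $r_h(x,a)$. Write $T_hf(x,a)=\int f\,dT_h(\cdot\mid x,a)$. The optimal values and the gaps are given by
\[
V^\star_{H+1}=0,\qquad Q_h^\star=r_h+T_hV^\star_{h+1},\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad \gap_h(x,a)=V_h^\star(x)-Q_h^\star(x,a).
\]
Episode $k$ starts at an arbitrary state $X_1^k$. The agent follows a policy $\pi^k$ determined by the past, which produces states $X_h^k$, actions $A_h^k$ and rewards $R_h^k$. With $V_h^{\pi}$ the value of $\pi$ from step $h$ onward,
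\[
\Regret(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(X_1^k).
\]
We fix $\delta\in(0,1)$ and put $\iota=\log(2HK^2/\delta)$.

\subsection{Metric Space and Lipschitz Assumptions}

The spaces $\S$ and $\A$ are compact, with metrics $\D_\S$ and $\D_\A$. Their product has diameter $1$ in a metric $\D\le\D_\S+\D_\A$.

\begin{assumption}[Model-Free]\label{as:mf}
Every $Q_h^\star$ and $V_h^\star$ is $L_V$-Lipschitz.
\end{assumption}
\begin{assumption}[Model-Based]\label{as:mb}
Every $r_h$ is $L_r$-Lipschitz, and every $T_h$ is $L_T$-Lipschitz in the $1$-Wasserstein distance.
\end{assumption}

Under Assumption~\ref{as:mb}, $r_h+T_hf$ is $(L_r+\lambda L_T)$-Lipschitz whenever $f$ is $\lambda$-Lipschitz. Backward induction then gives Assumption~\ref{as:mf} with $L_V=L_r\sum_{i=0}^HL_T^i$. We set $L=1+L_r+L_V+L_VL_T$ in the model-based case and $L=1+L_V$ in the model-free case.

As in~\cite{SBY}, the algorithms are given nested partitions of $\S\times\A$ at levels $\ell=0,1,\dots$, where level $0$ is the whole space. Their cells are called \emph{balls} and have the following properties.
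\begin{itemize}
\item A ball of level $\ell(B)=\ell$ is a product $B=\S(B)\times\A(B)$. Both $B$ and $\S(B)$ have diameter at most $2^{-\ell}$, and $\diam(B)$ denotes the nominal value $2^{-\ell}$.
\item Each ball contains a designated center, and the centers of level $\ell$ are at least $2^{-\ell}$ apart.
\item The sets $\S(B)$ of level $\ell$ form a partition $\S_\ell$ of $\S$ with at most $c_\S2^{\ell d_\S}$ cells, where $d_\S$ is the covering dimension of $\S$. We write $x_I$ for the center of a state cell $I$.
\end{itemize}

\subsection{Zooming Dimension}

Let $N_r(Y)$ be the largest number of points of $Y$ at mutual distance at least $r$.

\begin{definition}\label{def:zoom}
The near-optimal set is $Z_h^r=\{(x,a):\gap_h(x,a)\le 60Lr\}$. The zooming dimension with constant $c_h$ is the least $z_h\ge0$ such that $N_r(Z_h^r)\le c_hr^{-z_h}$ for all $r\in(0,1]$.
\end{definition}

The threshold in~\cite{SBY} is $C_L(H+1)r$, where $C_L$ is an unspecified constant depending on the Lipschitz constants. For $C_L\ge30L$ their set contains ours, so our upper bounds also hold with their $z_h$. Note that $c_h\ge1$, because $Z_h^1$ is nonempty.

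\section{Algorithm}\label{sec:alg}

\subsection{Selection and Splitting Rules}

For each step $h$ the algorithms grow a subtree of the hierarchy, starting from the root. Its leaves are the \emph{active} balls. An active ball $B$ is \emph{relevant} to $x$ if $x\in\S(B)$. A superscript $k$ on an estimate denotes its value after episode $k$, and $\Vb_{H+1}^k=0$.

At step $h$ of episode $k$, the algorithm \emph{selects} a ball $B_h^k$ that maximizes $\Qb_h^{k-1}$ among the balls relevant to $X_h^k$. It plays the action at the center of that ball. (The upper bounds allow any action in $\A(B_h^k)$.) We distinguish two ways of counting.
\begin{itemize}
\item The \emph{samples} of an active ball are the episodes in which it or an \emph{ancestor} was selected. Their number is its \emph{count}.
\item The \emph{visits} of any ball are the episodes in which it or a \emph{descendant} was selected.
\end{itemize}
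Let $\Conf(t)=\Ct t^{-1/\gamma}$, with parameters $\Ct\ge2$ and $\gamma\ge2$ specified below. The selected ball $B$ is split into its children as soon as its count $t$ satisfies $\Conf(t)\le\diam(B)$. At level $\ell$ this happens when the count reaches
\[
n_\ell=\big\lceil(\Ct2^\ell)^\gamma\big\rceil .
\]

\subsection{Compute Estimates: \AdaMB}

Here $\gamma=\max\{2,d_\S\}$. The bias and bonus terms of~\cite{SBY} are
\[
\Bias(B)=(4L_r+4L_V+5L_VL_T)\diam(B),\qquad
b_t=\sqrt{2\iota/t}+L_V\big(4\sqrt{\iota/t}+c't^{-1/\gamma}\big).
\]
The number $c'$ is a constant $c\ge0$ if $d_\S>2$, and is $c\log K$ otherwise. The second summand of $b_t$ is dropped at step $H$.

For an active ball $B$, let $\overline r(B)$ be the average reward of its samples, and $\overline T(B)$ the empirical law of their rounded next states. A next state observed at level $j$ is rounded to the center of its cell in $\S_j$, and later splits divide its mass among the centers of subcells. We use only that this mass stays within $2^{-j}$ of the observed state.

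Let $I$ range over the common refinement of the sets $\S(B)$ with $B$ active. All points of $I$ have the same relevant balls. Initially $\Qb_h^0=\Vt_h^0=\Vb_h^0=H-h+1$. After episode $k$, for $h=H,\dots,1$ and each active $B$ with count $t$, the algorithm sets
\begin{align*}
\Qb_h^k(B)&=\overline r(B)+\overline T(B)\Vb_{h+1}^k+b_t+\Bias(B),\\
\Vt_h^k(I)&=\min\Big\{\Vt_h^{k-1}(I),\ \max_{B\text{ relevant to }I}\Qb_h^k(B)\Big\},\\
\Vb_h^k(x)&=\min_I\big(\Vt_h^k(I)+L_V\D_\S(x,x_I)\big).
\end{align*}
A new cell $I$ takes $\Vt_h^{k-1}$ from the cell that contained it. The function $\Vb_h^k$ is $L_V$-Lipschitz.

In~\cite[Section 3.4]{SBY}, $\Ct$ is described as a polylogarithmic constant for which $\Conf$ dominates the confidence terms. The precise form we use is
\begin{equation}\label{eq:dom}
b_t+2L_Vw\,t^{-1/\gamma}\le L\Conf(t)\qquad\text{for all }t\ge1,
\end{equation}
where
\[
w=4+4\Gamma\sqrt\iota,\qquad \Gamma=\sqrt{c_\S}\sum_{0\le j\le\log_2K}2^{-j|d_\S/2-1|}\le\sqrt{c_\S}\,(1+\log_2K).
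\]
The polylogarithmic choice $\Ct=6\sqrt\iota+c'+2w$ satisfies~\eqref{eq:dom}.

\subsection{Compute Estimates: \AdaQL and \texorpdfstring{\AdaQLp}{AdaQL+}}

Here $\gamma=2$ and $\Ct=4\sqrt{H^3\iota}$. The bonus and the learning rate are
\[
b_t=2\sqrt{H\iota/t}+2\sqrt{H^3\iota/t}\le\Conf(t),\qquad \alpha_t=\frac{H+1}{H+t}.
\]
Each ball of the step-$h$ tree stores a number $q(B)$. To \emph{update $B$ with index $t$} is to set
\begin{equation}\label{eq:update}
q(B)\leftarrow(1-\alpha_t)q(B)+\alpha_t\big(R_h^k+\Vb_{h+1}^{k-1}(X_{h+1}^k)+b_t+2L_V\diam(B)\big).
\end{equation}
Both versions start the root at $q=H$ and use $\Vb_h^k(x)=\min\{H,\max_{B\text{ relevant to }x}\Qb_h^k(B)\}$. They differ in how a ball benefits from its ancestors.
\begin{itemize}
\item \AdaQL~\cite{SBY}: A new ball copies $q$ from its parent. Only the selected ball is updated, with its count as the index, and $\Qb(B)=q(B)$.
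\item \AdaQLp: A new ball starts at $q=H$. Every ball is updated at its $m$-th visit with index $m$, and $\Qb(B)$ is the minimum of $q$ over $B$ and its ancestors.
\end{itemize}
Thus in \AdaQLp a child uses its parent's current estimate instead of a copy. The cost is $O(1)$ numbers per ball and $O(\log K)$ updates per step.

\section{Main Results}\label{sec:main}

\subsection{Regret Minimization Guarantees}

\begin{theorem}\label{thm:main}
Run \AdaMB under Assumption~\ref{as:mb} and~\eqref{eq:dom}, or \AdaQLp under Assumption~\ref{as:mf}. For any starting states, with probability at least $1-3\delta$,
\[
\Regret(K)\le\sqrt{2H^3K\iota}+624\,L\sum_{h=1}^H\big(c_h\Ct^\gamma\big)^{\frac1{z_h+\gamma}}K^{\frac{z_h+\gamma-1}{z_h+\gamma}}.
\]
\end{theorem}

Since $\Ct^{\gamma/(z_h+\gamma)}\le\Ct$, this gives Informal Theorem 1: $\Ct$ is polylogarithmic for \AdaMB and equals $4H^{3/2}\sqrt\iota$ for \AdaQLp. As in~\cite{SBY}, $\lesssim$ hides polylogarithmic factors and the covering and zooming constants.

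\medskip\noindent\textbf{Comparison to the Printed Exponent}: For $d_\S>2$, the denominator of the exponent in~\cite[Theorem 4.1]{SBY} is misprinted as $d+d_\S$, with $d$ the ambient dimension. Informal Theorem 1, Table 1 and Theorem F.3 of that paper all have the zooming dimension there, as we do.

\medskip\noindent\textbf{Choice of Splitting Constant}: The value displayed for \AdaMB in~\cite{SBY} is $\Ct=4cL_V\sqrt\iota$. For $L_V\ge1$ and large $c$ it satisfies~\eqref{eq:dom} when $d_\S>2$. When $d_\S\le2$ it does so after multiplication by $1+\log K$, which matches the logarithm in $b_t$. With this value the factor involving $\Ct$ depends on $L_V$; the same dependence is present in~\cite[Theorem F.3]{SBY} and is suppressed there. More generally, our proof remains valid if $L$ is increased throughout, so every $\Ct\ge2$ is covered.

\subsection{Lower Bound for \AdaQL}

\begin{theorem}\label{thm:lower}
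Fix $\delta$ and $C_L>0$. For infinitely many $K$ there is an MDP with $H=2$ and $\S\times\A\subset[0,1]^{202}$ such that:
\begin{enumerate}
\item both Lipschitz assumptions hold, with $L_r=L_V=1$ and $L_T=2$;
\item $N_r(\{\gap_h\le C_L(H+1)r\})\le2^{10}r^{-9}$ for $h=1,2$ and all $r\in(0,1]$;
\item \AdaQL has regret at least $K^{11/12}$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

For these instances~\cite[Theorem 4.1]{SBY} asserts regret $\lesssim K^{10/11}$. The step that fails is in~\cite[Lemma F.1]{SBY}, where each sample is given total weight at most $1+1/H$. This is true along one path of the tree, but a copied sample is used along many paths.

\section{Proof Sketch}\label{sec:sketch}

The proof follows two quantities and their totals:
\[
\Delta_h^k=(\Vb_h^{k-1}-V_h^\star)(X_h^k),\qquad g_h^k=\gap_h(X_h^k,A_h^k),\qquad E_h=\sum_k\Delta_h^k,\qquad G_h=\sum_kg_h^k.
\]
Up to a martingale, the regret is $\sum_hG_h$. The starting point is the identity
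\begin{equation}\label{eq:id}
\Delta_h^k+g_h^k=\Vb_h^{k-1}(X_h^k)-Q_h^\star(X_h^k,A_h^k).
\end{equation}

\noindent\textbf{Charging (Appendix~\ref{app:partition})}: We cut the hierarchy at balls that are either small or clearly suboptimal. Each episode is charged to a ball $C_h^k\supseteq B_h^k$ of the remaining deterministic tree. The size of that tree is measured by a number $U_h$, which the zooming dimension controls.

\medskip\noindent\textbf{Concentration and Optimism (Appendices~\ref{app:conc} and~\ref{app:opt})}: Summing~\eqref{eq:id} and inserting the update rule gives, for both algorithms,
\begin{equation}\label{eq:key}
E_h+G_h\le\Big(1+\frac1H\Big)E_{h+1}+14L\sum_k\diam(C_h^k)+5LU_h .
\end{equation}

\noindent\textbf{Regret Bound (Appendix~\ref{app:regret})}: By the choice of the cut, the diameter term is at most $G_h/2+14LU_h$. We move $G_h/2$ to the left, and the terms $E_h$ telescope.

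\section{Conclusion}

The zooming bounds follow from the usual optimistic recursion once the gap is kept in it. For $Q$-learning one also needs each sample to be charged to a single ball. Copying estimates to children destroys this property, and updating ancestors restores it. Our counterexample has an action dimension much larger than the horizon, and we leave open the exact rate of the printed \AdaQL in other regimes.

\appendix

\section{Properties of the Adaptive Partition}\label{app:partition}

For each $h$ fix a deterministic scale $\rho_h\in\{1,\frac12,\frac14,\dots\}$. Call a ball $B$ \emph{terminal} if $\diam(B)=\rho_h$, or if $\gap_h\ge28L\diam(B)$ everywhere on $B$. Let $\T_h$ be the set of balls with no terminal proper ancestor, and put
\[
U_h=K\rho_h+\sum_{C\in\T_h}\diam(C)\,n_{\ell(C)}.
\]
We \emph{charge} episode $k$ to the first terminal ball on the path from the root to $B_h^k$, or to $B_h^k$ if there is none. Call this ball $C_h^k$. It lies in $\T_h$ and contains $B_h^k$.

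\begin{lemma}[Charging]\label{lem:charge}
For every $h$:
\begin{enumerate}
\item[(a)] the episodes charged to a ball form an initial segment of its visits;
\item[(b)] $14L\sum_k\diam(C_h^k)\le G_h/2+14LU_h$;
\item[(c)] $\max\{n_0,\Ct\sqrt K\}\le U_h\le K\rho_h+2\Ct^\gamma\sum_{r}N_r(Z_h^r)\,r^{1-\gamma}$, summed over dyadic $r\in[\rho_h,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A terminal ball of $\T_h$ is charged at all its visits. Any other ball of $\T_h$ is charged at its visits until it is split.

(b) Balls of diameter $\rho_h$ contribute at most $K\rho_h$ to $\sum_k\diam(C_h^k)$. A nonterminal ball $C$ is charged at most $n_{\ell(C)}$ times. In every remaining episode, $14L\diam(C_h^k)\le g_h^k/2$.

(c) Let $C\in\T_h$ have diameter $r<1$. Its parent is not terminal, so it contains a point of gap less than $56Lr$. The gap varies by at most $4L_Vr$ on the parent, so the center of $C$ lies in $Z_h^r$. Hence $\T_h$ has at most $N_r(Z_h^r)$ balls of diameter $r$, which is also true for $r=1$. The upper bound follows from $n_\ell\le2(\Ct2^\ell)^\gamma$.

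For the lower bound, $\T_h$ contains the root, so $U_h\ge n_0$. It also contains the ball of diameter $\rho_h$ around a point of gap zero, so $U_h\ge K\rho_h+\Ct^2/\rho_h\ge\Ct\sqrt K$.
\end{proof}

The next lemma is needed only for \AdaMB, which pools the samples along a path.

\begin{lemma}[Inherited Samples]\label{lem:inherit}
Let an active ball of level $\ell$ have count $t$, with $m_j$ of its samples collected at level $j$. Then $\sum_jm_j2^{-j}\le4t2^{-\ell}$ and $\sum_j\sqrt{m_j}\le2\sqrt t$.
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. Put $u_j=n_j-1$, the largest integer strictly below $(\Ct2^j)^\gamma$. Then $u_0\ge3$ and $u_j\ge4u_{j-1}$, so $n_j\ge3n_{j-1}$. We have $m_0+\dots+m_j=n_j$ for $j<\ell$, and $n_{\ell-1}\le t$. Summation by parts gives
\[
\sum_jm_j2^{-j}=t2^{-\ell}+\sum_{j<\ell}n_j2^{-j-1}\le t2^{-\ell}\Big(1+\sum_{i\ge0}(2/3)^i\Big)=4t2^{-\ell}.
\]
Next, $\sqrt{m_0}\le\sqrt{3u_0}$. For $0<j<\ell$, the inequality $u_j\ge4u_{j-1}$ gives $\sqrt{m_j}=\sqrt{u_j-u_{j-1}}\le\sqrt3(\sqrt{u_j}-\sqrt{u_{j-1}})$. By telescoping and Cauchy--Schwarz,
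$\sum_j\sqrt{m_j}\le\sqrt{3n_{\ell-1}}+\sqrt{t-n_{\ell-1}}\le2\sqrt t$.
\end{proof}

\section{Concentration and Clean Events}\label{app:conc}

We use three standard facts. In the first two, $d_1,\dots,d_m$ are martingale differences.
\begin{itemize}
\item (Azuma--Hoeffding.) If each $d_i$, given the past, lies in an interval of length $\sigma_i$, then $\sum_id_i>\sqrt{\iota\sum_i\sigma_i^2/2}$ has probability at most $e^{-\iota}$.
\item (\cite[Theorem 3.5]{Pinelis}.) If the $d_i$ take values in a Euclidean space and $\|d_i\|\le\sigma$, then $\|\sum_id_i\|>\sigma\sqrt{2m\iota}$ has probability at most $2e^{-\iota}$.
\item (\cite[Lemma 4.1]{Jin}.) For $m\ge1$, the weights $\alpha_m^i=\alpha_i\prod_{j=i+1}^m(1-\alpha_j)$, $1\le i\le m$, sum to $1$. They satisfy
\begin{equation}\label{eq:lr}
\frac1{\sqrt m}\le\sum_{i\le m}\frac{\alpha_m^i}{\sqrt i}\le\frac2{\sqrt m},\qquad
\sum_{i\le m}(\alpha_m^i)^2\le\frac{2H}m,\qquad
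\sum_{m\ge i}\alpha_m^i=1+\frac1H.
\end{equation}
\end{itemize}
Define the noise terms
\[
\xi_h^k=R_h^k+V_{h+1}^\star(X_{h+1}^k)-Q_h^\star(X_h^k,A_h^k),\qquad
\eta_h^k(f)=f(X_{h+1}^k)-T_hf(X_h^k,A_h^k).
\]
Let $\sigma_h=1+L_V$ for $h<H$, and let $\sigma_H=1$.

\begin{lemma}[Clean Event]\label{lem:clean}
With probability at least $1-2\delta$, the following holds for all $h$ and $m$, whenever $k_1<\dots<k_m$ are the first $m$ visits of a ball at step $h$. For \AdaQLp,
\begin{equation}\label{eq:c1}
\Big|\sum_i\alpha_m^i\xi_h^{k_i}\Big|\le b_m.
\end{equation}
For \AdaMB, simultaneously for all $1$-Lipschitz $f$,
\begin{equation}\label{eq:c2}
\Big|\sum_i\xi_h^{k_i}\Big|\le\sigma_h\sqrt{m\iota/2},\qquad
\Big|\sum_i\eta_h^{k_i}(f)\Big|\le w\,m^{1-1/\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
A ball is selected at its first visit. It therefore suffices to fix $(h,k_1,m)$ and let $k_2,k_3,\dots$ be the later visits of $B_h^{k_1}$. A visit is known before its reward and next state are drawn. So the noise terms at these visits are martingale differences, if we set them to zero for visits that never occur. There are $HK^2$ triples, and we show that each inequality fails with probability at most $2e^{-\iota}=\delta/(HK^2)$.

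Given the past, $\xi_h^k$ lies in an interval of length $\min\{H,\sigma_h\}$. Azuma--Hoeffding and~\eqref{eq:lr} give both bounds involving $\xi$.

For the last bound, let $J=\lfloor\gamma^{-1}\log_2m\rfloor$, $a_j=2^{-j}\sqrt{|\S_j|}$ and $\Sigma=\sum_{j=1}^Ja_j$. Since $a_j\le\sqrt{c_\S}\,2^{j(d_\S/2-1)}$, we have $\Sigma\le\Gamma2^{J(\gamma/2-1)}\le\Gamma m^{1/2-1/\gamma}$. For $1\le j\le J$ and each cell $I\in\S_j$, with parent $I'\in\S_{j-1}$, define
\[
\phi(x)_{j,I}=\sqrt{a_j}\,\mathbf 1[x\in I],\qquad \theta_{j,I}=\frac{f(x_I)-f(x_{I'})}{\sqrt{a_j}}.
\]
By telescoping, $f(x)$ is within $2^{-J}$ of $f(x_\S)+\langle\theta,\phi(x)\rangle$. Moreover,
\[
\|\theta\|^2\le\sum_{j=1}^J|\S_j|4^{1-j}/a_j=4\Sigma,\qquad \|\phi(x)-\phi(y)\|^2\le2\Sigma .
\]
Pinelis' inequality gives $\|\sum_i\eta_h^{k_i}(\phi)\|\le2\sqrt{\Sigma m\iota}$ outside an event of probability $2e^{-\iota}$. This event does not depend on $f$. Hence, for all $f$ at once,
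\[
\Big|\sum_i\eta_h^{k_i}(f)\Big|\le2m2^{-J}+4\Sigma\sqrt{m\iota}\le(4+4\Gamma\sqrt\iota)\,m^{1-1/\gamma}.\qedhere
\]
\end{proof}

\section{Optimism and the One-Step Inequality}\label{app:opt}

\begin{lemma}\label{lem:step}
For \AdaQLp and for \AdaMB, with probability at least $1-\frac52\delta$, we have $\Vb_h^k\ge V_h^\star$ for all $h$ and $k$, and~\eqref{eq:key} holds for all $h$.
\end{lemma}

\begin{proof}
We work on the clean event.

\medskip\noindent\textbf{\AdaQLp}: Let $C$ be a ball of diameter $r$ whose visits so far are $k_1,\dots,k_m$, with $m\ge1$, and let $(x,a)\in C$. Unrolling~\eqref{eq:update} gives
\[
q(C)-Q_h^\star(x,a)=\sum_i\alpha_m^i\Big(\Delta_{h+1}^{k_i}+\xi_h^{k_i}+b_i+2L_Vr+Q_h^\star(X_h^{k_i},A_h^{k_i})-Q_h^\star(x,a)\Big).
\]
By~\eqref{eq:lr}, \eqref{eq:c1} and Assumption~\ref{as:mf},
\begin{equation}\label{eq:ql}
0\le q(C)-Q_h^\star(x,a)-\sum_i\alpha_m^i\Delta_{h+1}^{k_i}\le\frac{3\Ct}{\sqrt m}+3L_Vr .
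\end{equation}
An unvisited ball has $q=H\ge Q_h^\star$. So if $\Delta_{h+1}^k\ge0$ for all $k$, every $q(C)$ dominates $Q_h^\star$ on $C$. The active ball containing $x$ and its optimal action then shows that $\Vb_h^k(x)\ge V_h^\star(x)$. Optimism follows by backward induction on $h$.

The selection rule gives $\Vb_h^{k-1}(X_h^k)\le\Qb_h^{k-1}(B_h^k)\le q(C_h^k)$, with $q$ taken before episode $k$. By Lemma~\ref{lem:charge}(a), the episodes charged to $C$ are its first $M$ visits, for some $M$. Bound~\eqref{eq:id} by $H$ at the first of them, and by~\eqref{eq:ql} with $m=1,\dots,M-1$ at the others. The last identity in~\eqref{eq:lr} gives
\[
\sum_{i\le M}\big(\Delta_h^{k_i}+g_h^{k_i}\big)\le\Big(1+\frac1H\Big)\sum_{i\le M}\Delta_{h+1}^{k_i}+H+6\Ct\sqrt M+3L_VrM.
\]
We have $6\Ct\sqrt M\le3rM+3\Ct^2/r$ and $H\le\Ct^2/r\le rn_{\ell(C)}$. So the last three terms total at most $3LrM+4rn_{\ell(C)}$. Each episode is charged to exactly one ball, and summing over $C\in\T_h$ proves~\eqref{eq:key}.

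\medskip\noindent\textbf{\AdaMB}: Let $B$ be active with count $t\ge1$, let $(x,a)\in B$, and let $V$ be $L_V$-Lipschitz. A sample $k'$ of $B$ satisfies
\[
R_h^{k'}+V(X_{h+1}^{k'})=(r_h+T_hV)(X_h^{k'},A_h^{k'})+\xi_h^{k'}+\eta_h^{k'}(V-V_{h+1}^\star).
\]
Suppose it was collected at level $j$. Rounding its next state changes the left side by at most $L_V2^{-j}$. Replacing $(X_h^{k'},A_h^{k'})$ by $(x,a)$ changes the first term on the right by at most $(L_r+L_VL_T)2^{-j}$. By Lemma~\ref{lem:inherit}, these errors average to at most $\Bias(B)$.

The samples of level $j$ are the first $m_j$ visits of a single ball, so~\eqref{eq:c2} applies to each level. By Lemma~\ref{lem:inherit}, the average of the $\xi$ terms is at most $\sigma_h\sqrt{2\iota/t}\le b_t$ in absolute value. Also $\sum_jm_j^{1-1/\gamma}\le t^{1/2-1/\gamma}\sum_j\sqrt{m_j}\le2t^{1-1/\gamma}$, and $V-V_{h+1}^\star$ is $2L_V$-Lipschitz. Therefore
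\begin{equation}\label{eq:mb}
\big|\overline r(B)+\overline T(B)V-(r_h+T_hV)(x,a)\big|\le\Bias(B)+b_t+4L_Vw\,t^{-1/\gamma},
\end{equation}
and the last term is absent when $V=V_{h+1}^\star$.

We prove optimism, for both $\Vt$ and $\Vb$, by induction forward on $k$ and backward on $h$. It holds for $k=0$. If $\Vb_{h+1}^k\ge V_{h+1}^\star$, then~\eqref{eq:mb} with $V=V_{h+1}^\star$ gives $\Qb_h^k(B)\ge Q_h^\star$ on $B$. Hence $\Vt_h^k(I)\ge V_h^\star$ on $I$. Since $V_h^\star$ is $L_V$-Lipschitz, $\Vb_h^k\ge V_h^\star$.

Now let $k\ge2$, let $t$ be the count of $B_h^k$ before episode $k$, and put $f^k=\Vb_{h+1}^{k-1}-V_{h+1}^\star$. The cell $I$ containing $X_h^k$ lies in $\S(B_h^k)$, so the selection rule gives
\[
\Vb_h^{k-1}(X_h^k)\le\Qb_h^{k-1}(B_h^k)+L_V\diam(B_h^k).
\]
Insert this in~\eqref{eq:id}, apply~\eqref{eq:mb} with $V=\Vb_{h+1}^{k-1}$, and use~\eqref{eq:dom}. Since $T_hf^k(X_h^k,A_h^k)=\Delta_{h+1}^k-\eta_h^k(f^k)$, we obtain
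\begin{equation}\label{eq:mbstep}
\Delta_h^k+g_h^k\le\Delta_{h+1}^k-\eta_h^k(f^k)+10L\diam(B_h^k)+2L\Conf(t).
\end{equation}
For $k=1$ this holds without the last term, because $\Vb_h^0=1+\Vb_{h+1}^0$.

It remains to sum over $k$. If $B_h^k$ is not the root, its parent has been split, so $\Conf(t)\le2\diam(B_h^k)$. The root contributes $\sum_{1\le t<n_0}\Conf(t)\le2\Ct n_0^{1-1/\gamma}\le2n_0\le2U_h$. Finally, $f^k$ is fixed before episode $k$ and oscillates by at most $2L_V$. By Azuma--Hoeffding, outside an event of probability $He^{-\iota}\le\delta/2$, for every $h$,
\[
-\sum_k\eta_h^k(f^k)\le L_V\sqrt{2K\iota}\le L\Ct\sqrt K\le LU_h .
\]
The last two steps use~\eqref{eq:dom} and Lemma~\ref{lem:charge}(c). Since $\diam(B_h^k)\le\diam(C_h^k)$ and $E_{h+1}\ge0$, summing~\eqref{eq:mbstep} proves~\eqref{eq:key}.
\end{proof}

\section{Regret Bound}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
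Lemmas~\ref{lem:step} and~\ref{lem:charge}(b) give
\[
E_h+\tfrac12G_h\le\big(1+\tfrac1H\big)E_{h+1}+19LU_h .
\]
Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. Since $E_1\ge0$, $E_{H+1}=0$ and $G_h\ge0$, we get $\sum_hG_h\le38eL\sum_hU_h$.

Put $\psi_h^k=(V_h^\star-V_h^{\pi^k})(X_h^k)$. By the Bellman equations, $\psi_h^k$ is the conditional mean of $g_h^k+\psi_{h+1}^k\in[0,2H]$ given the history up to $X_h^k$. Thus
\[
\Regret(K)-\sum_hG_h=\sum_{k,h}\big(\psi_h^k-g_h^k-\psi_{h+1}^k\big)
\]
is a sum of $HK$ martingale differences. It exceeds $\sqrt{2H^3K\iota}$ with probability at most $\delta/2$. So with probability at least $1-3\delta$,
\[
\Regret(K)\le\sqrt{2H^3K\iota}+104L\sum_hU_h .
\]

It remains to choose the scales. Let $s_h=(c_h\Ct^\gamma/K)^{1/(z_h+\gamma)}$, so that the $h$-th summand in the theorem is $Ks_h$. If $K<\Ct^\gamma$, then every $s_h$ exceeds $1$, and the theorem follows from $\Regret(K)\le HK$. Assume therefore that $K\ge n_0$. If $s_h>1$, take $\rho_h=1$, which gives $U_h=K+n_0\le2Ks_h$. Otherwise take the dyadic $\rho_h\in[s_h,2s_h)$. Lemma~\ref{lem:charge}(c) and a geometric series give
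\[
U_h\le K\rho_h+4c_h\Ct^\gamma\rho_h^{\,1-\gamma-z_h}\le6Ks_h.\qedhere
\]
\end{proof}

\section{Lower Bound for \AdaQL}\label{app:lower}

The idea is to let a small ball of poor actions acquire an inflated estimate, which is then copied to more descendants than there are episodes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The Instance}: For a large integer $j$, let
\[
\rho=2^{-16j},\qquad K=2^{192j},\qquad g=(28+3C_L)\rho .
\]
Take $\S=[0,1]^9$ and $\A=\{a^\star\}\cup W$, where $W=[0,\rho]^{193}$ and $a^\star=(1,\dots,1)$, with the $\ell_\infty$ metric. A ball of level $\ell\ge1$ is the product of a dyadic state cube of side $2^{-\ell}$ with either $\{a^\star\}$ or a dyadic subcube of $W$ of side $\min\{\rho,2^{-\ell}\}$. The root plays $a^\star$.

At both steps the reward is $g$ for $a^\star$ and $0$ for actions in $W$. Every episode starts at the state $0$. The action $a^\star$ leads to $0$, and an action in $W$ leads to a uniformly random state.

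Each $V_h^\star$ is constant, and $a^\star$ is at distance at least $1/2$ from $W$. This gives (1). The gap is $0$ at $a^\star$ and $g$ on $W$, so the set in (2) meets $\S\times W$ only if $r>\rho$. Its packing number is therefore at most $2N_r(\S)\le2^{10}r^{-9}$, which gives (2).

For (3), let $N=n_{16j}=O(j2^{32j})$, so that $\Conf(N)\le\rho$. A ball $B$ with count $t\ge1$ has estimate
\[
q(B)=\sum_{i\le t}\alpha_t^i(R_i+v_i+e_i),\qquad \alpha_t^i=\frac{3i(i+1)}{t(t+1)(t+2)}\le\frac3t .
\]
Here $R_i\ge0$ and $v_i\ge0$ are the reward and the next-state estimate of its $i$-th sample. If that sample was collected at level $\ell$, then $e_i=b_i+2^{1-\ell}$. Since $i\le n_\ell\le2\Ct^24^\ell$, we have $e_i\le4\Conf(i)$. By~\eqref{eq:lr},
\begin{equation}\label{eq:e}
2\diam(B)\le\sum_{i\le t}\alpha_t^ie_i\le8\Conf(t).
\end{equation}

\noindent\textbf{The Estimate of $a^\star$ Falls}: At step $2$, the active balls that are relevant to $0$ and have count less than $N$ lie on two paths from the root. Such balls are selected at most $2N$ times in total. In every other episode with $X_2^k=0$, \eqref{eq:e} gives $\Vb_2^{k-1}(0)\le g+8\rho$, and we always have $\Vb_2\le2$. So once the active step-$1$ ball containing $(0,a^\star)$ has count $t\ge N/\rho$, its estimate is at most
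\[
g+(g+8\rho)+2\cdot2N\cdot\frac3t+8\rho\le2g+28\rho\le3g .
\]

\noindent\textbf{Some Estimate in $W$ Stays High}: Let $Y_1,Y_2,\dots$ be the independent uniform states that follow the successive step-$1$ plays in $W$. With probability at least $1-N^22^{-72j}=1-o(1)$, the points $0,Y_1,\dots,Y_N$ lie in distinct state cubes of level $8j$. Assume this. When $Y_i$ arrives, with $i\le N$, its cube has not been seen at step $2$. All balls relevant to it thus have level at most $8j$, and~\eqref{eq:e} gives $\Vb_2(Y_i)\ge2^{1-8j}$.

Consider step $1$ of any episode after the root is split. There are $2^{193j}>K$ balls of level $17j$ that meet $\{0\}\times W$, so one of them has never been selected. That ball or one of its ancestors is an active ball $B$, with $\A(B)\subseteq W$ and count $t\le n_{17j}\le4^jN$.

Down to level $16j$, a single path of balls contains $\{0\}\times W$. So each of the first $\min\{t,N\}$ samples of $B$ is either a root sample, with $e_i\ge2$, or one of the first $N$ plays in $W$, with $v_i\ge2^{1-8j}$. Their total weight is $1$ if $t\le N$. Otherwise it is
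\[
\frac{N(N+1)(N+2)}{t(t+1)(t+2)}\ge(N/t)^3\ge2^{-6j}.
\]
Hence $q(B)\ge2^{1-14j}=2^{1+2j}\rho>3g$ for large $j$.

It follows that $a^\star$ is played at step $1$ at most $N/\rho=o(K)$ times. Every other episode has regret at least $g$. For large $j$, therefore, $\Regret(K)\ge gK/2\ge\rho K=K^{11/12}$.
\end{proof}

\end{document}
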